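\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\risk}{\mathsf{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Bin}{\mathrm{Bin}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Robust Learning beyond $\log n$ Bit Flips Is Exact Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary who flips $\rho$ bits of each test point can make a simple concept class expensive to learn. Gourdeau, Kanade, Kwiatkowska and Worrell showed that, under log-Lipschitz distributions on $\{0,1\}^n$, monotone conjunctions are robustly learnable from polynomially many examples when $\rho=O(\log n)$ but not when $\rho=\omega(\log n)$. They asked what happens for other classes. We show that only exact learning escapes this limit. If a class closed under adding irrelevant variables is robustly learnable for some $\rho=\omega(\log n)$, then its concepts can be identified exactly from polynomially many random examples. For an arbitrary class the same holds up to differences that $\rho/2$ flips almost never reach, under any log-Lipschitz distribution. The underlying lower bound is $\alpha^{\rho-o(\rho)}$, where $\alpha>1$ is the log-Lipschitz parameter. We construct a class that attains it and yet tolerates any prescribed power of $\log n$ flips under all bounded product distributions. Finally, we determine the growth rate of the sample complexity of monotone conjunctions: each flip costs a factor $\alpha^2(1+1/\alpha)^{1+\alpha}$.
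\end{abstract}

\section{Introduction}

Accurate classifiers can often be made to err by small changes to their inputs at test time~\cite{biggio,szegedy}. A basic question about such evasion attacks is how much training data it takes to withstand them. We study it on the boolean hypercube, in the realizable setting, with the \emph{exact in the ball} risk~\cite{dmm18,gkkw19}. A hypothesis is charged for a test point $x$ if it differs from the target anywhere within Hamming distance $\rho$ of $x$.

Gourdeau, Kanade, Kwiatkowska and Worrell~\cite{gkkw19} proved that only trivial classes can be learned in this sense without assumptions on the distribution. They therefore turned to $\alpha$-log-Lipschitz distributions, under which the probabilities of neighbouring points differ by a factor of at most $\alpha$. For monotone conjunctions they showed that polynomially many examples suffice if $\rho=O(\log n)$, and do not suffice if $\rho=\omega(\log n)$. They asked whether this extends to other classes.

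There is one obvious way for a class to do better. If the learner can identify the target exactly, as it can for parities, then the adversary's budget is irrelevant. One would hope for something in between: a class that can only be learned approximately, but whose errors can be kept $\log^2 n$ flips away from most test points. We show that, under a mild closure condition, no such class exists.

\subsection{Overview of Our Contributions}

\subsubsection*{Impossibility of Approximate Learning beyond $\log n$ Flips}

Call a class \emph{closed under padding} if adding an irrelevant variable to a concept gives another concept. Conjunctions, parities, decision lists and halfspaces have this property, as do trees and circuits with a nondecreasing size bound. We do not assume closure under restricting, permuting or negating variables.

We prove that such a class is robustly learnable under log-Lipschitz distributions for some $\rho=\omega(\log n)$ if and only if it is exactly learnable under those distributions (Corollary~\ref{cor:gap}). The quantitative form is Theorem~\ref{thm:main}. In particular, it says that a learner which achieves robust risk below $1/5$ under all $\alpha$-log-Lipschitz distributions, using $o(\alpha^\rho/\rho^4)$ examples, can be turned into an exact learner under the uniform distribution. The conversion multiplies the number of examples by a constant.

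For classes with no closure property we prove a zero--one law (Theorem~\ref{thm:zero-one}). If a class is robustly learnable for $\rho=\omega(\log n)$, then the risk between any two of its concepts at radius $\rho/2$ is within $2^{-\Omega(\rho)}$ of $0$ or of $1$. Which case holds does not depend on the distribution. The class thus splits into groups of practically identical concepts, and the group of the target can be identified exactly.

\subsubsection*{The Sample Complexity of Monotone Conjunctions}

At constant accuracy, the analysis in~\cite{gkkw19} uses about $(1+\alpha)^{2(1+\alpha)\rho}$ examples. The best lower bound we know of is $2^{\kappa\rho}$ for every $\kappa<2$~\cite{gkkw22}, and that paper asks for lower bounds that depend on $\alpha$. We show that the correct base of the exponential is
\[
\Lambda(\alpha)=\alpha^2\left(1+1/\alpha\right)^{1+\alpha}
\]
(Theorems~\ref{thm:conj-lower} and~\ref{thm:conj-upper}). For $\alpha=2$ it is $13.5$, where the earlier bounds placed it between $4$ and $729$. The same base governs polynomial-size decision trees.

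\subsubsection*{Tightness of the General Lower Bound}

For each integer $a\geq2$ we construct a class that is closed under padding, is not exactly learnable, and needs only $\alpha^{\rho+o(\rho)}\log n$ examples (Theorem~\ref{thm:tight}). So the base $\alpha$ is optimal. Under all bounded product distributions, including the uniform one, the same class tolerates $\Theta(\log^a n)$ flips. Our main theorem is therefore false for product distributions. We also show that every sufficiently regular budget below $\log n$ is the limit for some class (Theorem~\ref{thm:spectrum}), so there is no similar gap below $\log n$.

\subsection{Related Work on the Sample Complexity of Robust Learning}

Log-Lipschitz distributions were studied by Awasthi, Feldman and Kanade~\cite{afk}. After~\cite{gkkw19}, robust learnability against $O(\log n)$ flips was established for decision trees and decision lists~\cite{gkkw21,gkkw22}. Parities under log-Lipschitz distributions, and majorities under the uniform distribution, were shown to tolerate any budget, in both cases by exact learning. See Gourdeau's thesis~\cite{thesis} for an account. The lower bounds under the uniform distribution in this line of work, including the one for local membership queries~\cite{local}, apply to classes that contain conjunctions.

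The closest lower bound for general classes is due to Diochnos, Mahloujifar and Mahmoody~\cite{dmm20}. It uses concentration of measure and applies to classes with exponentially close pairs of concepts. On the hypercube it gives $2^{\Omega(\rho^2/n)}$ (see~\cite{gkkw22}). It holds for the uniform distribution itself, but is informative only for $\rho\gg\sqrt n$. By allowing any $\alpha>1$ we reach $\rho\gg\log n$.

Our proofs use several known ideas. The comparison of two targets in Lemma~\ref{lem:two-point} is the argument of~\cite{gkkw19}. The counting step in Lemma~\ref{lem:identify} follows Benedek and Itai~\cite{bi}. Reweighting by the exponential of a Lipschitz function is familiar from the exponential mechanism~\cite{mt}, Lemma~\ref{lem:path} is a canonical path argument~\cite{js}, and products of Hamming codes are standard covering codes~\cite{chll}. The new step is to concentrate a distribution on the points at a chosen distance from the disagreement set of two concepts. This shows that a robust learner forces that set of points to be light under \emph{every} log-Lipschitz distribution with a smaller parameter.

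\section{Definition of Robust Learning}

Let $\X_n=\{0,1\}^n$, and let $U$ be the uniform distribution. We write $\log$ for the logarithm to base $2$. Budgets are nonnegative integers. For $\Delta\subseteq\X_n$, let $d_\Delta(x)$ be the Hamming distance from $x$ to $\Delta$, with $d_\emptyset=\infty$.

\begin{definition}
Let $h,c:\X_n\to\{0,1\}$ have disagreement set $\Delta=\{x:h(x)\neq c(x)\}$. Their robust risk under a distribution $D$ is
\[
\risk^D_\rho(h,c)=D(d_\Delta\leq\rho).
\]
\end{definition}

The risk is symmetric, is nondecreasing in $\rho$, and satisfies the triangle inequality. When two concepts are under discussion, $\Delta$ denotes their disagreement set and $d=d_\Delta$. We call the sets $\{d=t\}$ \emph{layers}.

\begin{definition}
For $\alpha\geq1$, let $\LL_\alpha$ be the set of distributions $D$, on hypercubes of any dimension, such that $D(x)\leq\alpha D(x')$ whenever $x$ and $x'$ differ in one bit.
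\end{definition}

Thus $\LL_1$ consists of the uniform distributions. Marginals and products of members of $\LL_\alpha$ are in $\LL_\alpha$; Appendix~\ref{app:facts} proves this and the other elementary facts we need.

A concept class is a sequence $\C=(\C_n)$ of sets of boolean functions on $\X_n$. It is \emph{closed under padding} if, for every $c\in\C_n$, the function $(x,x_{n+1})\mapsto c(x)$ belongs to $\C_{n+1}$. A learner receives independent examples $(x,c(x))$ with $x\sim D$. It may be randomized and may output any function $h$.

\begin{definition}
Let $\D$ be a family of distributions. Each guarantee below is required for all $c\in\C_n$ and all $D\in\D$ on $\X_n$.
\begin{enumerate}
\item An \emph{$(m,\rho)$-learner} for $\C_n$ under $\D$ uses $m\geq1$ examples and achieves $\risk^D_\rho(h,c)<1/5$ with probability at least $4/5$.
\item $\C$ is \emph{efficiently $\rho$-robustly learnable} under $\D$ if $\mathrm{poly}(n,1/\epsilon,1/\delta)$ examples suffice to achieve $\risk^D_{\rho(n)}(h,c)<\epsilon$ with probability at least $1-\delta$.
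\item $\C$ is \emph{exactly learnable} under $\D$ if $\mathrm{poly}(n,1/\delta)$ examples suffice to achieve $h=c$ with probability at least $1-\delta$.
\end{enumerate}
\end{definition}

As in~\cite{gkkw19}, efficiency refers to the number of examples. Learnability \emph{under log-Lipschitz distributions} means learnability under $\LL_\alpha$ for every constant $\alpha$, with a polynomial that may depend on $\alpha$. A class has \emph{robustness threshold} $\tau$ if it is efficiently $\rho$-robustly learnable for every $\rho=O(\tau)$ and for no $\rho=\omega(\tau)$ (compare~\cite{thesis}).

\begin{lemma}\label{lem:two-point}
Suppose that $\C_n$ has an $(m,\rho)$-learner under $\{D\}$. If $c,c'\in\C_n$ satisfy $\risk^D_\rho(c,c')\geq2/5$, then $D(\Delta)\geq1/(2m)$.
\end{lemma}

\begin{proof}
Run the learner on both targets, with the same sample points and the same random bits. With probability at least $3/5$ both runs succeed. The two outputs then differ, by the triangle inequality, so some sample point lies in $\Delta$. Hence $mD(\Delta)\geq3/5$.
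\end{proof}

\section{No Approximate Learning beyond $\log n$ Flips}

Padding alone gives a weak link between robust and exact learning. Pad a concept on $k$ variables to a dimension $n$ with $\rho(n)\geq k$. Any two distinct such concepts then have robust risk $1$, so a robust learner must tell them apart. For $\rho=\omega(\log n)$, however, this only gives a bound of $2^{o(k)}$ examples. In this section we lose only a constant factor, and we then remove the closure assumption.

\subsection{Classes Closed under Padding}

\begin{theorem}\label{thm:main}
Let $\C$ be closed under padding, and fix $\alpha\geq1$ and $\beta>1$. Let $\rho(n)\to\infty$, with $\rho(n+1)\leq\rho(n)+1$ for all large $n$. Suppose that, for all large $n$, $\C_n$ has an $(m(n),\rho(n))$-learner under $\LL_{\alpha\beta}$, where
\[
m(n)=o\!\left(\beta^{\rho(n)}/\rho(n)^4\right).
\]
Then for all large $n$ there is an algorithm that, given $60\,m(n)$ examples from any $D\in\LL_\alpha$ labelled by any $c\in\C_n$, outputs $c$ with probability at least $3/4$.
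\end{theorem}

We need two lemmas. The first shows that a robust learner leaves little mass on the layers strictly between $0$ and $\rho$.

\begin{lemma}\label{lem:layer}
Let $\alpha\geq1$ and $\beta>1$, and suppose that $\C_n$ has an $(m,\rho)$-learner under $\LL_{\alpha\beta}$. Then for all distinct $c,c'\in\C_n$, all $D\in\LL_\alpha$ and all integers $0\leq t\leq\rho$,
\[
D(d=t)\leq\max\left\{2m\beta^{-t},\ \beta^{t-\rho}\right\}.
\]
\end{lemma}

\begin{proof}
Let $p=D(d=t)$ and assume that $p>\beta^{t-\rho}$. Define
\[
D'(x)=\frac1Z\,D(x)\,\beta^{-|d(x)-t|},
\]
where $Z$ is the normalizing constant. Flipping one bit changes $|d(x)-t|$ by at most $1$, so $D'\in\LL_{\alpha\beta}$. The weights on layer $t$ are unchanged before normalization. Hence $Z\geq p$ and
\[
Z\,D'(d>\rho)\leq\beta^{t-\rho}<p\leq Z\,D'(d\leq\rho).
\]
Thus $\risk^{D'}_\rho(c,c')>1/2$. Lemma~\ref{lem:two-point} now gives $1/(2m)\leq D'(\Delta)\leq\beta^{-t}/p$, that is, $p\leq2m\beta^{-t}$.
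\end{proof}

The second lemma decodes the learner's hypothesis when the concepts are well separated. We state it for a partition, since we use it again in that form.

\begin{lemma}\label{lem:identify}
Suppose that $\C_n$ has an $(m,\rho)$-learner under $\LL_\alpha$, and let $t\leq\rho$. Suppose that $\C_n$ is partitioned so that, for every $D\in\LL_\alpha$, the risk $\risk^D_t(c,c')$ is at most $1/10$ within a part and at least $9/10$ between parts. Then $60m$ examples from any $D\in\LL_\alpha$ suffice to identify the part of the target with probability at least $3/4$.
\end{lemma}

\begin{proof}
Choose one representative from each part, and let $N$ be their number. Run the learner on every representative, with the same $m$ uniform points and the same random bits. The expected number of successful runs is at least $4N/5$. Once the points and bits are fixed there are at most $2^m$ outputs. By the triangle inequality, each output is successful for at most one representative. Hence $N\leq2^{m+1}$.

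To identify the part of the target, run the learner on $m$ examples to obtain $h$. With probability at least $4/5$ we have $\risk^D_t(h,c)<1/5$. In that case $\risk^D_t(h,g)<3/10$ for the correct representative $g$, and $\risk^D_t(h,g)>7/10$ for all the others.

Now draw $59m$ further points. For each representative $g$, compute the fraction of them that lie within distance $t$ of $\{h\neq g\}$. This requires no knowledge of the target. Output the representative with the smallest fraction. By Hoeffding's inequality, all the fractions lie on the correct side of $1/2$ except with probability
\[
2^{m+1}e^{-2\cdot59m/25}\leq1/20.
\]
The total failure probability is at most $1/5+1/20=1/4$.
\end{proof}

To prove the theorem, we treat each distant layer in a different dimension, chosen so that the layer lies just inside the adversary's reach.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $n_0$ so that, for all $n\geq n_0$, the learner exists and
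\[
\rho(n+1)\leq\rho(n)+1,\qquad \rho(n)\geq10,\qquad 2\beta\,m(n)\leq\beta^{\rho(n)}/\rho(n)^4.
\]
Fix $k\geq n_0$, distinct $c,c'\in\C_k$, and $D\in\LL_\alpha$ on $\X_k$.

Let $t>\rho(k)$ be an integer and put $r=t+\lceil2\log_\beta t\rceil$, so that $t^2\leq\beta^{r-t}\leq\beta t^2$. The budget tends to infinity and increases by at most one at a time. Hence there is $n\geq k$ with $\rho(n)=r$. Pad $c$ and $c'$ to dimension $n$, and extend $D$ by independent uniform bits. The extension is in $\LL_\alpha$, and the law of $d$ is unchanged. Moreover,
\[
\beta^{t-r}\leq t^{-2}
\qquad\text{and}\qquad
2m(n)\beta^{-t}\leq\frac{\beta^{r-t-1}}{r^4}\leq\frac{t^2}{r^4}\leq t^{-2}.
\]
Lemma~\ref{lem:layer}, applied in dimension $n$, gives $D(d=t)\leq t^{-2}$. Summing over $t>\rho(k)$, we obtain
\[
\risk^D_{\rho(k)}(c,c')\geq1-1/\rho(k)\geq9/10.
\]
This holds for all distinct $c,c'\in\C_k$ and all $D\in\LL_\alpha$. Apply Lemma~\ref{lem:identify}, at radius $\rho(k)$, to the partition of $\C_k$ into singletons.
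\end{proof}

\begin{corollary}\label{cor:gap}
Let $\C$ be closed under padding. Under log-Lipschitz distributions, the following are equivalent:
\begin{enumerate}
\item $\C$ is efficiently $\rho$-robustly learnable for some $\rho=\omega(\log n)$;
\item $\C$ is exactly learnable;
\item $\C$ is efficiently $\rho$-robustly learnable for every $\rho$.
\end{enumerate}
\end{corollary}

\begin{proof}
Only the implication from (1) to (2) needs an argument. Fix $\alpha$. For some $K>0$ and all large $n$, there is an $(m(n),\rho(n))$-learner under $\LL_{2\alpha}$ with $m(n)\leq n^K$. For large $n$ it is also a learner for the smaller budget $\lfloor(K+1)\log n\rfloor$. Theorem~\ref{thm:main} applies to that budget with $\beta=2$. Taking the most frequent output of $O(1+\log(1/\delta))$ independent runs gives confidence $1-\delta$. In the finitely many remaining dimensions, every point has mass at least $(1+\alpha)^{-n}$, so $O(1+\log(1/\delta))$ examples reveal the whole truth table.
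\end{proof}

\begin{corollary}\label{cor:rate}
Let $\C$ be closed under padding and not exactly learnable under the uniform distribution. Fix $\alpha>1$ and $K>0$, and let $\rho=\lfloor K\log n\rfloor$. Then any sequence of $(m(n),\rho(n))$-learners for $\C_n$ under $\LL_\alpha$ has $m(n)=\Omega(\alpha^\rho/\rho^4)$ along an infinite sequence of $n$.
\end{corollary}

\begin{proof}
Otherwise $m(n)=o(\alpha^\rho/\rho^4)$, which is polynomially bounded. Apply Theorem~\ref{thm:main} with $(1,\alpha)$ in place of $(\alpha,\beta)$. As in the previous proof, this gives exact learnability under $\LL_1$.
\end{proof}

\subsection{Arbitrary Classes}

Without padding we have only one dimension to work in, and Lemma~\ref{lem:layer} says nothing about the layers beyond $\rho$. A single light layer is enough, however, because it is light for all log-Lipschitz distributions at once.

\begin{lemma}\label{lem:path}
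Let $\Delta\subseteq\X_n$ be nonempty, let $d=d_\Delta$, and let $t\geq0$ be an integer. For all $P,Q\in\LL_\alpha$ there is $D\in\LL_\alpha$ with
\[
D(d=t)\geq\frac{P(d\leq t)\,Q(d\geq t)}{n+1}.
\]
\end{lemma}

\begin{proof}
Draw $x\sim P$ and $y\sim Q$ independently. For $0\leq i\leq n$, let $z^i=(y_1,\dots,y_i,x_{i+1},\dots,x_n)$. The law $D_i$ of $z^i$ is the product of a marginal of $Q$ and a marginal of $P$, so $D_i\in\LL_\alpha$. Along the path $z^0,\dots,z^n$, the value of $d$ changes by at most $1$ at each step. If $d(x)\leq t\leq d(y)$, the path therefore meets layer $t$. Hence $\sum_{i=0}^nD_i(d=t)\geq P(d\leq t)\,Q(d\geq t)$.
\end{proof}

\begin{theorem}\label{thm:zero-one}
Let $\alpha\geq1$ and $\beta>1$. Let $\C_n$ be any set of boolean functions on $\X_n$ that has an $(m,\rho)$-learner under $\LL_{\alpha\beta}$. Suppose that the integer $0\leq t\leq\rho$ satisfies
\[
\theta:=(n+1)\max\left\{2m\beta^{-t},\ \beta^{t-\rho}\right\}\leq1/20.
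\]
Then $\C_n$ has a partition such that, for every $D\in\LL_\alpha$:
\begin{enumerate}
\item $\risk^D_t(c,c')\leq2\theta$ if $c$ and $c'$ lie in the same part;
\item $\risk^D_t(c,c')\geq1-2\theta$ if they lie in different parts;
\item $60m$ examples identify the part of the target with probability at least $3/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
For distinct $c,c'\in\C_n$, Lemmas~\ref{lem:layer} and~\ref{lem:path} give
\[
P(d\leq t)\,Q(d\geq t)\leq\theta\qquad\text{for all }P,Q\in\LL_\alpha.
\]
Write $c\sim c'$ if $\risk^U_t(c,c')<1/2$. If $c\sim c'$, take $Q=U$ to get $\risk^P_t(c,c')\leq2\theta$ for all $P\in\LL_\alpha$. Otherwise, take $P=U$ to get $\risk^Q_t(c,c')\geq1-2\theta$ for all $Q\in\LL_\alpha$.

The relation $\sim$ is reflexive and symmetric. It is transitive by the triangle inequality, since $4\theta<1/2$. Its equivalence classes satisfy (1) and (2), and Lemma~\ref{lem:identify} gives (3).
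\end{proof}

When $\beta$ is constant, $m$ is polynomial and $\rho=\omega(\log n)$, the choice $t=\lfloor\rho/2\rfloor$ gives $\theta=2^{-\Omega(\rho)}$. Returning any member of the identified part yields the following consequence: a learner that withstands more than logarithmically many flips can also be made to withstand a change of distribution.

\begin{corollary}
Let $\C$ be any class that is efficiently $\rho$-robustly learnable under log-Lipschitz distributions, where $\rho=\omega(\log n)$. Fix $\alpha$. From $\mathrm{poly}(n)$ examples drawn from any one distribution in $\LL_\alpha$, a learner can find, with probability at least $3/4$, a hypothesis $h$ with
\[
\max_{D\in\LL_\alpha}\risk^D_{\lfloor\rho/2\rfloor}(h,c)\leq2^{-\Omega(\rho)}.
\]
\end{corollary}

\begin{remark}
One pair of concepts with intermediate risk is enough for a lower bound. For example, let $w=\lfloor n/2\rfloor$ and consider the functions $[\,\sum_ix_i\geq w\,]$ and $[\,\sum_ix_i>w\,]$. They are told apart by $O(\sqrt n)$ uniform examples. But for $t=o(\sqrt n)$ and large $n$, their risk $\risk^U_t$ lies between $1/(n+1)$ and $1/2$. Apply Theorem~\ref{thm:zero-one}, first lowering the budget to at most $\log^2n$. It shows that no class containing both functions is efficiently robustly learnable for $\rho=\omega(\log n)$ under $\LL_\beta$, for any fixed $\beta>1$.
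\end{remark}

\begin{remark}
The parts need not be singletons. Take $\C_n=\{0,\ x_1\wedge\dots\wedge x_n\}$ and $\rho=o(n)$. By Lemma~\ref{lem:perfect} in the appendix and a Chernoff bound, the two concepts have robust risk $2^{-\Omega(n)}$ under $\LL_\alpha$. Their disagreement set has mass at least $(1+\alpha)^{-n}$. Thus a consistent learner is an efficient robust learner, although the class is not exactly learnable.
\end{remark}

\section{Monotone Conjunctions}

For monotone conjunctions, reweighting around one layer gives essentially the worst log-Lipschitz distribution. In this section $\alpha\geq1$ may depend on $n$, except in Corollary~\ref{cor:trees}. Put
\[
A=(1+1/\alpha)^{1+\alpha},\qquad\Lambda=\alpha^2A,
\]
and note that $e<A\leq4$.

\subsection{The Lower Bound}

\begin{theorem}\label{thm:conj-lower}
If $n\geq(1+\alpha)\rho$, then every $(m,\rho)$-learner for monotone conjunctions on $\X_n$ under $\LL_\alpha$ has
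\[
m\geq\tfrac38\,\Lambda^{\rho-4\sqrt\rho-3}.
\]
\end{theorem}

\begin{proof}
Let $r=\lceil2\sqrt\rho\rceil$ and $s=\rho-2r-1$, so that $s\geq\rho-4\sqrt\rho-3$. We may assume $s\geq0$, since otherwise the bound is below $1$. Let $l=\lfloor(1+\alpha)(\rho-r)\rfloor\leq n$, and let $B\sim\Bin(l,1/(1+\alpha))$. The mean $\nu=l/(1+\alpha)$ lies in $[\rho-r-1,\rho-r]$, and the variance is at most $\rho\leq r^2/4$. By Chebyshev's inequality, $\Prob(s\leq B\leq\rho)\geq3/4$.

Take $c=x_1\wedge\dots\wedge x_{l-1}$ and $c'=c\wedge x_l$. On the first $l$ coordinates, $\Delta$ is a single point. Give these coordinates the distribution
\[
D(x)=\alpha^{-s-|d(x)-s|}/Z,
\]
and let the remaining coordinates be independent and uniform. This distribution is in $\LL_\alpha$.

The numerator is at most $\alpha^{-d(x)}$, with equality when $d(x)\geq s$. The weights $\alpha^{-d(x)}$ on $\{0,1\}^l$ sum to $(1+1/\alpha)^l=A^\nu$, and after normalization they give $d$ the law of $B$. Therefore
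\[
\tfrac34A^\nu\leq Z\,D(d\leq\rho)\leq Z\leq A^\nu.
\]
It follows that $\risk^D_\rho(c,c')\geq3/4$. Since $\nu\geq s$, it also follows that
\[
D(\Delta)=\alpha^{-2s}/Z\leq\tfrac43\,\alpha^{-2s}A^{-\nu}\leq\tfrac43\Lambda^{-s}.
\]
Lemma~\ref{lem:two-point} gives $m\geq\frac38\Lambda^s$.
\end{proof}

\subsection{A Matching Upper Bound}

\begin{lemma}\label{lem:subcube}
Let $F$ be a subcube of $\X_n$, let $D\in\LL_\alpha$, and let $0<\epsilon<1$. If $D(d_F\leq\rho)\geq\epsilon$, then
\[
D(F)\geq\gamma(\epsilon):=\epsilon^4\,\Lambda^{-\rho}\,e^{-2\sqrt{\rho\ln(1/\epsilon)}}.
\]
\end{lemma}

\begin{proof}
Suppose that $F$ fixes $l$ coordinates. Let $B\sim\Bin(l,1/(1+\alpha))$, with mean $\nu=l/(1+\alpha)$. Apply Lemma~\ref{lem:perfect}, with $b=1$, to the marginal on these coordinates. It gives
\[
\epsilon\leq\Prob(B\leq\rho)
\qquad\text{and}\qquad
\epsilon\leq\alpha^{2\rho}D(F)\sum_{i=0}^l\binom li\alpha^{-i}=\alpha^{2\rho}A^\nu D(F).
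\]
Let $L=\ln(1/\epsilon)$. If $\nu>\rho$, the first inequality and the Chernoff bound give $(\nu-\rho)^2\leq2\nu L$. In either case $\nu\leq\rho+\sqrt{2\rho L}+2L$. Hence
\[
A^\nu\leq A^\rho\,4^{\sqrt{2\rho L}+2L}\leq A^\rho e^{2\sqrt{\rho L}}\epsilon^{-3}.
\]
Substituting this in the second inequality proves the lemma.
\end{proof}

We use the same learner as~\cite{gkkw19}. It returns the conjunction of all variables that equal $1$ in every positive example.

\begin{theorem}\label{thm:conj-upper}
For every monotone conjunction and every $D\in\LL_\alpha$, this learner has robust risk below $\epsilon$ with probability at least $1-\delta$, provided that
\[
m\geq(1+\alpha)\,\Lambda^\rho\,e^{2\sqrt{\rho\ln(1/\epsilon)}}\,\epsilon^{-4}\ln(n/\delta).
\]
\end{theorem}

\begin{proof}
All errors of the hypothesis lie in the subcube $F=c^{-1}(1)$. If $D(d_F\leq\rho)<\epsilon$, there is nothing to prove. Otherwise $D(F)\geq\gamma(\epsilon)$. For each variable $x_i$ absent from $c$, Lemma~\ref{lem:facts}(1) gives $D(F\cap\{x_i=0\})\geq\gamma(\epsilon)/(1+\alpha)$. So $x_i$ survives in the hypothesis with probability at most $\delta/n$. By a union bound, $h=c$ with probability at least $1-\delta$.
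\end{proof}

\begin{corollary}\label{cor:trees}
Fix $\alpha\geq1$, and let $\rho=\omega(\log n)$ with $\rho\leq n/(1+\alpha)$. Suppose that $\C$ contains the monotone conjunctions and consists of decision trees with at most $S=\mathrm{poly}(n)$ leaves. Then the least $m$ for which $\C_n$ has an $(m,\rho)$-learner under $\LL_\alpha$ is $\Lambda^{(1+o(1))\rho}$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:conj-lower}. For the upper bound, the disagreement set of two such trees is a union of at most $S^2$ subcubes. If their robust risk is at least $1/5$, then Lemma~\ref{lem:subcube} applies to one of these subcubes with $\epsilon=1/(5S^2)$. This gives $D(\Delta)\geq\Lambda^{-(1+o(1))\rho}$. Since $\log|\C_n|=\mathrm{poly}(n)=\Lambda^{o(\rho)}$, a union bound shows that $\Lambda^{(1+o(1))\rho}$ examples suffice for any learner that returns a consistent member of $\C_n$.
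\end{proof}

\section{Tightness of the General Lower Bound}\label{sec:tight}

Monotone conjunctions pay more than $\alpha^2$ per flip, whereas Corollary~\ref{cor:rate} guarantees only $\alpha$. We now show that the general bound cannot be raised. Our examples come from a construction that turns a sequence of sets into a class closed under padding.

\paragraph{Construction.}
For $j\geq1$, let $\Delta_j\subseteq\{0,1\}^{k_j}$ be nonempty and let $n_j\geq2\max\{j,k_j\}$, allowing $n_j=\infty$. Let $f_j(x)$ be the indicator of $(x_2,x_4,\dots,x_{2k_j})\in\Delta_j$, and put
\begin{equation}\label{eq:class}
\C_n=\bigcup_{j:\,n_j\leq n}\{\,x_{2j-1},\ x_{2j-1}\oplus f_j\,\}.
\end{equation}
This class is closed under padding, and $|\C_n|\leq n$. The odd variables make the index $j$ easy to learn, so the difficulty lies in the sets $\Delta_j$.

\begin{theorem}\label{thm:tight}
For every integer $a\geq2$ there is a class, closed under padding, with the following properties. Here $\alpha\geq1$ is any constant.
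\begin{enumerate}
\item It is not exactly learnable under the uniform distribution.
\item Under $\LL_\alpha$, robust risk below $\epsilon$ is achieved with probability $1-\delta$ from
\[
O\!\left(\epsilon^{-1}(\rho+1)\,\alpha^\rho\,e^{2\rho^{1/a}}\ln(n/\delta)\right)
\]
examples.
\item Under the product distributions in $\LL_\alpha$, its robustness threshold is $\log^an$.
\end{enumerate}
\end{theorem}

For $\alpha>1$ and $\rho=\lfloor K\log n\rfloor$, part (2) gives $\alpha^{\rho+o(\rho)}$ examples at constant accuracy and confidence. This matches Corollary~\ref{cor:rate}. Parts (1) and (3) show that Corollary~\ref{cor:gap} fails for bounded product distributions, and for the uniform distribution alone.

The sets $\Delta_j$ behind the theorem are threshold functions of parities. The threshold is far enough from the mean to be crossed rarely, but close enough that neighbouring layers have almost equal size. The parities remove the bias of a product distribution, while a single flip still changes a parity.

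\begin{theorem}\label{thm:spectrum}
Suppose that $1\leq\tau(n)\leq\log n$ and that $(\log n)/\tau(n)$ is nondecreasing, for $n\geq2$. Then some class closed under padding, with $|\C_n|\leq n$, has robustness threshold $\tau$ under $\LL_\alpha$ for every constant $\alpha\geq1$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:tight}.

\section{Conclusion}

The logarithmic limit found in~\cite{gkkw19} does not depend on the structure of conjunctions. Under log-Lipschitz distributions, a class closed under padding either tolerates no budget $\omega(\log n)$ or is exactly learnable. An arbitrary class obeys the same dichotomy once practically identical concepts are merged. The class does affect the cost of each flip, which can be as low as $\alpha$ and equals $\alpha^2(1+1/\alpha)^{1+\alpha}$ for monotone conjunctions.

These results concern the number of random examples. We make no claim about the running time of the exact learner, or about learners with membership queries. Our hard distributions are defined through the distance to a disagreement set, which may be expensive to compute, and Theorem~\ref{thm:tight} shows that product distributions cannot replace them. We do not know whether the dichotomy holds for efficiently samplable log-Lipschitz distributions.

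\begin{thebibliography}{99}

\bibitem{afk} P.~Awasthi, V.~Feldman and V.~Kanade. Learning using local membership queries. In \emph{COLT}, 2013.

\bibitem{bi} G.~M. Benedek and A.~Itai. Learnability with respect to fixed distributions. \emph{Theoretical Computer Science}, 86, 1991.

\bibitem{biggio} B.~Biggio et al. Evasion attacks against machine learning at test time. In \emph{ECML PKDD}, 2013.

\bibitem{chll} G.~Cohen, I.~Honkala, S.~Litsyn and A.~Lobstein. \emph{Covering Codes}. North-Holland, 1997.

\bibitem{dmm18} D.~I. Diochnos, S.~Mahloujifar and M.~Mahmoody. Adversarial risk and robustness: general definitions and implications for the uniform distribution. In \emph{NeurIPS}, 2018.

\bibitem{dmm20} D.~I. Diochnos, S.~Mahloujifar and M.~Mahmoody. Lower bounds for adversarially robust PAC learning under evasion and hybrid attacks. In \emph{ICMLA}, 2020.

\bibitem{thesis} P.~Gourdeau. \emph{Sample Complexity of Robust Learning against Evasion Attacks}. DPhil thesis, University of Oxford, 2023. arXiv:2308.12054.

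\bibitem{gkkw19} P.~Gourdeau, V.~Kanade, M.~Kwiatkowska and J.~Worrell. On the hardness of robust classification. In \emph{NeurIPS}, 2019. arXiv:1909.05822.

\bibitem{gkkw21} P.~Gourdeau, V.~Kanade, M.~Kwiatkowska and J.~Worrell. On the hardness of robust classification. \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem{gkkw22} P.~Gourdeau, V.~Kanade, M.~Kwiatkowska and J.~Worrell. Sample complexity bounds for robustly learning decision lists against evasion attacks. In \emph{IJCAI}, 2022. arXiv:2205.06127.

\bibitem{local} P.~Gourdeau, V.~Kanade, M.~Kwiatkowska and J.~Worrell. When are local queries useful for robust learning? In \emph{NeurIPS}, 2022. arXiv:2210.06089.

\bibitem{js} M.~Jerrum and A.~Sinclair. Approximating the permanent. \emph{SIAM Journal on Computing}, 18, 1989.

\bibitem{mt} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

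\bibitem{szegedy} C.~Szegedy et al. Intriguing properties of neural networks. In \emph{ICLR}, 2014.

\end{thebibliography}

\newpage
\section*{Appendix}
\appendix

\section{Log-Lipschitz Distributions}\label{app:facts}

The first lemma collects elementary facts; compare~\cite{afk,gkkw19}.

\begin{lemma}\label{lem:facts}
Let $D\in\LL_\alpha$ be a distribution on $\X_n$.
\begin{enumerate}
\item If $E'$ is obtained from $E\subseteq\X_n$ by flipping the same bit in every point, then $D(E')\leq\alpha D(E)$.
\item The family $\LL_\alpha$ contains every marginal of $D$, the joint law under $D$ of the parities of disjoint nonempty blocks of variables, and the product of $D$ with any member of $\LL_\alpha$.
\item Every point has mass at least $(1+\alpha)^{-n}$.
\item Let $E,E'\subseteq\X_n$ be disjoint. Suppose that the hypercube edges between them form a biregular graph with at least one edge. Then $D(E')/|E'|\leq\alpha D(E)/|E|$.
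\end{enumerate}
\end{lemma}

\begin{proof}
For (1), sum the defining inequality over $E$. For marginals and block parities, the preimages of two neighbouring points are related by flipping one fixed bit, so (1) applies. In a product, a flip affects only one factor. For (3), note that $1\leq\sum_i\binom ni\alpha^iD(x)$. For (4), choose an edge $(x,x')$ between $E$ and $E'$ uniformly at random. Its endpoints are uniform in $E$ and $E'$ respectively. Take expectations in $D(x')\leq\alpha D(x)$.
\end{proof}

Call $H\subseteq\{0,1\}^b$ \emph{perfect} if every point is within distance $1$ of exactly one element of $H$. Such a set has density $1/(b+1)$. For $b=1$ the two singletons are perfect. For $b=2^s-1$ the Hamming code is perfect~\cite{chll}.

\begin{lemma}\label{lem:perfect}
Let $\Delta\subseteq\{0,1\}^{bl}$ be a product of $l$ perfect subsets of $\{0,1\}^b$, let $d=d_\Delta$, and let $D\in\LL_\alpha$. Then for $0\leq i\leq l$,
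\[
D(d=i)\leq\alpha^{2i}\,D(\Delta)\binom li\left(\frac b\alpha\right)^i.
\]
Moreover, $D(d\leq\rho)\leq\Prob(B\leq\rho)$ for every $\rho$, where $B\sim\Bin(l,b/(\alpha+b))$.
\end{lemma}

\begin{proof}
The distance $d(x)$ counts the blocks of $x$ that lie outside their perfect sets. So layer $i$ has $|\Delta|\binom lib^i$ points. Each of them has $(l-i)b$ neighbours in layer $i+1$ and $i$ neighbours in layer $i-1$. Define $u_i$ by
\[
D(d=i)=u_i\binom li(b/\alpha)^i.
\]
Then $u_0=D(\Delta)$. Applying Lemma~\ref{lem:facts}(4) in both directions gives $u_i\leq u_{i+1}\leq\alpha^2u_i$. The upper inequality proves the first claim.

For the second claim we may assume $\rho<l$. The probability $D(d=i)$ is proportional to $u_i\Prob(B=i)$, and $u_i$ is nondecreasing. Hence
\[
\frac{D(d\leq\rho)}{D(d>\rho)}\leq\frac{\Prob(B\leq\rho)}{\Prob(B>\rho)},
\]
which is equivalent to the claim.
\end{proof}

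\section{Proofs from Section~\ref{sec:tight}}\label{app:tight}

For a distribution $D$ on $\X_n$ and an index $j$ with $n_j\leq n$, write $D_j$ for the marginal of $D$ on $(x_2,x_4,\dots,x_{2k_j})$.

\begin{lemma}\label{lem:consistent}
Let $\C_n$ be given by~\eqref{eq:class}, and let $D\in\LL_\alpha$. Suppose that, for all $j$ with $n_j\leq n$,
\[
D_j(d_{\Delta_j}\leq\rho)\geq\epsilon\quad\Longrightarrow\quad D_j(\Delta_j)\geq\gamma.
\]
Draw at least $(1+\alpha+1/\gamma)\ln(n/\delta)$ examples. With probability at least $1-\delta$, every consistent member of $\C_n$ has robust risk below $\epsilon$.
\end{lemma}

\begin{proof}
Take a concept whose robust risk with respect to the target is at least $\epsilon$, and let $j$ be its index. If the target has the same index, the two disagree with probability at least $\gamma$. Otherwise, flipping $x_{2j-1}$ exchanges their agreement and disagreement sets. By Lemma~\ref{lem:facts}(1), they then disagree with probability at least $1/(1+\alpha)$. In both cases the concept is consistent with probability at most $\delta/n$. There are at most $n$ concepts.
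\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}

\begin{proof}
For $j\geq1$, put $t=j^a$, $k=4j^{2a-1}$ and $w=k/2+t$. Note that $t\leq k/4$. Let $\pi:\{0,1\}^{k^2}\to\{0,1\}^k$ return the parities of $k$ disjoint blocks of $k$ bits each. Writing $|y|$ for Hamming weight, define
\[
\Delta_j=\{x:|\pi(x)|\geq w\},\qquad k_j=k^2,\qquad n_j=2k^2.
\]
One flip changes exactly one parity, and any parity can be changed by one flip. Hence $d_{\Delta_j}(x)=\max\{0,w-|\pi(x)|\}$.

\emph{Lower bounds.} Under $U$, the image $\pi(x)$ is uniform. Thus $U(d_{\Delta_j}\leq j^a)\geq1/2$, while Hoeffding's inequality gives $U(\Delta_j)\leq e^{-2t^2/k}=e^{-j/2}$. Given $\rho=\omega(\log^an)$, take $j=\lfloor\min\{\rho^{1/a},\log^2n\}\rfloor$. Then $j=\omega(\log n)$, and $n_j\leq n$ for large $n$. By Lemma~\ref{lem:two-point}, an $(m,\rho)$-learner under $U$ has $m\geq e^{j/2}/2=n^{\omega(1)}$. This proves the negative half of (3). It also proves (1), since an exact learner is robust for every budget.

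\emph{Sizes of the layers.} For $0\leq i\leq\min\{\rho,w\}$,
\[
\binom k{w-i}\Big/\binom kw=\prod_{v=w-i+1}^{w}\frac v{k-v+1}.
\]
At most $\min\{\rho,t\}$ of the factors exceed $1$. Each factor is at most
\[
\frac{k/2+t}{k/2-t}\leq1+\frac{8t}k=1+2j^{1-a}.
\]
Since $\min\{\rho,j^a\}\leq\rho^{1/a}j^{a-1}$, the product is at most $e^{2\rho^{1/a}}$.

\emph{Log-Lipschitz distributions.} Let $D\in\LL_\alpha$, and let $Q$ be the image of $D_j$ under $\pi$. Then $Q\in\LL_\alpha$. Applying Lemma~\ref{lem:facts}(4) to consecutive Hamming weights gives, for the same range of $i$,
\begin{equation}\label{eq:layers}
Q(|y|=w-i)\leq\alpha^i\,e^{2\rho^{1/a}}\,Q(|y|=w).
\end{equation}
Therefore
\[
D_j(d_{\Delta_j}\leq\rho)\leq(\rho+1)\,\alpha^\rho\,e^{2\rho^{1/a}}D_j(\Delta_j).
\]
Lemma~\ref{lem:consistent} now proves (2).

\emph{Product distributions.} If $D\in\LL_\alpha$ is a product distribution, each bit satisfies $|\mathbb{E}(-1)^{x_i}|\leq\kappa$, where $\kappa=(\alpha-1)/(\alpha+1)<1$. The bits of $Q$ are then independent, and their biases are at most $\kappa^k$. Hence $Q\in\LL_{\alpha_k}$, where $\alpha_k=(1+\kappa^k)/(1-\kappa^k)$. As $i\leq k$, we may replace $\alpha^i$ in~\eqref{eq:layers} by $\sup_{k\geq1}\alpha_k^k$. This supremum is finite, because $k\kappa^k\to0$. By Lemma~\ref{lem:consistent},
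\[
O\!\left(\epsilon^{-1}(\rho+1)\,e^{2\rho^{1/a}}\ln(n/\delta)\right)
\]
examples suffice. This is polynomial for $\rho=O(\log^an)$, which completes the proof of (3).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spectrum}}

\begin{proof}
Let $\sigma(n)=\lceil(\log n)/(2\tau(n))\rceil$, a nondecreasing function. Write each $j\geq1$ uniquely as $j=2^{s-1}(2l-1)$ with $s,l\geq1$, and put $b=2^s-1$. Let $\Delta_j$ be a product of $l$ perfect subsets of $\{0,1\}^b$. Let $n_j$ be the least $n$ with $n\geq2^{s+1}l$ and $\sigma(n)\geq s$, or $\infty$ if there is none. Then $n_j\geq2\max\{j,bl\}$, as the construction requires.

\emph{Upper bound.} Fix $\alpha$ and define
\[
\kappa=\inf_{b\geq1}\frac{\ln\big((\alpha+b)/(\alpha+1/2)\big)}{\ln(1+\alpha b)},
\]
with the infimum over integers. Each ratio is positive and the ratios tend to $1$, so $\kappa>0$.

Let $D\in\LL_\alpha$ and $n_j\leq n$. Summing the first claim of Lemma~\ref{lem:perfect} over $i$ gives $D_j(\Delta_j)\geq(1+\alpha b)^{-l}$. Its second claim, with Markov's inequality for $(2b)^{-B}$, gives
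\[
D_j(d_{\Delta_j}\leq\rho)
\leq(2b)^\rho\,\mathbb{E}\big[(2b)^{-B}\big]
=(2b)^\rho\left(\frac{\alpha+1/2}{\alpha+b}\right)^l
\leq(2b)^\rho D_j(\Delta_j)^\kappa.
\]
If $\rho=O(\tau)$, then $(2b)^\rho\leq2^{(\sigma(n)+1)\rho}=n^{O(1)}$. So Lemma~\ref{lem:consistent} applies with $\gamma=(\epsilon/n^{O(1)})^{1/\kappa}$, and the class is efficiently $\rho$-robustly learnable.

\emph{Lower bound.} Let $\rho=\omega(\tau)$. Take the index $j$ with $s=\sigma(n)$ and $l=\min\{\rho,\lfloor\log^2n\rfloor\}$. Since $2^s\leq2\sqrt n$, we have $n_j\leq n$ for large $n$. Every point is within distance $l\leq\rho$ of $\Delta_j$, so the two concepts of index $j$ have robust risk $1$. On the other hand, $U(\Delta_j)=2^{-sl}$ and $sl=\omega(\log n)$. By Lemma~\ref{lem:two-point}, superpolynomially many examples are needed already under $U$.
\end{proof}

\end{document}
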